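# Rarely Updated Shifts: Lower Bounds and Optimal Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In shifted compression, each worker compresses the difference between its gradient and an auxiliary vector, the shift. The local gradients at the solution are regarded as the optimal shifts, and practical methods try to learn them. We ask whether a method that already has these shifts ever needs to change them. It does. With $n$ workers, condition number $\kappa$ and compression variance $\omega$, every method that keeps the optimal shifts needs $\Omega((\kappa\omega/n)\log(1/\varepsilon))$ rounds in the worst case, so acceleration is impossible. More generally, we determine the best convergence rate when each shift may be refreshed $R$ times in $T\ge(\omega+2)R$ rounds, both with and without knowledge of the optimal shifts. The lower bounds allow arbitrary randomized computation on the master, and one accelerated iteration attains them. When $n\gg\kappa$, this iteration also improves the $\omega\log(1/\varepsilon)$ term of ADIANA by a factor $\log(n/\kappa)$, while sending the same order of coordinates per round.

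## 1 INTRODUCTION

A master and $n$ workers cooperate to solve

$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big].\tag{$\star$}$$

Worker $i$ holds a convex $L$-smooth function $f_i$, and $f$ is $\mu$-strongly convex with minimizer $x^\star$. Workers communicate through independent unbiased compressors $\mathcal Q_i$ with variance parameter $\omega>0$. Throughout,

$$\kappa:=L/\mu,\qquad \chi:=\kappa\omega/n .$$

**Shifted compression.** Shulgin and Richtárik (2022) unified several methods, including DIANA (Mishchenko et al., 2019), by writing their messages as $\mathcal Q_i(\nabla f_i(x)-h_i)$. Their idealized method DCGD-STAR can fix the shifts at the *optimal* values $h_i=\nabla f_i(x^\star)$, and then needs $\tilde{\mathcal O}(\kappa+\chi)$ rounds. Their Rand-DIANA imitates it by occasionally replacing $h_i$ with an uncompressed gradient. In that framework, shifts move in order to approach their optimal values. We ask how often they must move, and how much it helps to know those values in advance.

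**Table 1.** Rounds per unit of $\log(1/\varepsilon)$ as $\varepsilon\to0$, up to constants. Here $m\ge\omega+2$ is the number of rounds per refresh. Every entry in the last column has a matching lower bound (Theorem 3).

| Initial shifts | Refreshes | Previous | This paper |
|---|---|---|---|
| optimal | none | $\kappa+\chi$ (DCGD-STAR) | $\sqrt\kappa+\chi$ |
| optimal | one per $m$ rounds | – | $\sqrt\kappa+\min\{\chi,\sqrt{\chi m}\}$ |
| zero | one per $m$ rounds | $\kappa+\chi+m$ (Rand-DIANA) | $\sqrt\kappa+\dfrac{m}{\log(1+\sqrt{m/\chi})}$ |
| zero | $m\asymp\omega\ge1$ | $\sqrt\kappa+\omega+\omega\sqrt{\kappa/n}$ (ADIANA, which moves its shifts every round) | $\sqrt\kappa+\dfrac{\omega}{\log(1+\sqrt{n/\kappa})}$ |

**Acceleration.** Li et al. (2020) accelerated DIANA. He et al. (2023) sharpened the analysis of the resulting method, ADIANA, for strongly convex $f_i$. They also proved a matching lower bound for linear-span methods that compress every message. That bound does not depend on how often the shifts change.

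**Sampling noise.** Our upper bounds adapt ideas from stochastic optimization: Katyusha momentum (Allen-Zhu, 2017; Qian et al., 2021), acceleration under interpolation (Woodworth and Srebro, 2021), and the logarithmic gain from long SVRG epochs (Hannah et al., 2018). Mahdavi et al. (2013) studied the mixing of exact and sampled gradients. The lower bound of Woodworth and Srebro (2021) rests on data that has not been sampled. Here all workers answer in every round, and two workers already give hardness.

**Matrix–vector lower bounds.** Our proof uses Gaussian conditioning (Bayati and Montanari, 2011) and is related to the query bounds of Simchowitz et al. (2018) and Braverman et al. (2020). Dereziński et al. (2026) proved the $\sqrt\kappa\log(1/\varepsilon)$ bound for randomized linear solvers, and showed that general systems cannot be solved quickly without transposed products. We need to treat transposed products that are *noisy*. For exact products, our recursion is the state evolution that Celentano et al. (2020) showed to be optimal among general first-order methods.

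**Summary of contributions.**

**1. Keeping the optimal shifts prevents acceleration.** No algorithm on the master can improve the term $\chi$ of DCGD-STAR. For large $\kappa$, this exceeds the compression term $\omega\sqrt{\kappa/n}$ of ADIANA by a factor $\sqrt{\kappa/n}$.

**2. A tight trade-off.** We find the minimax rate as a function of the numbers of rounds and refreshes, without a span assumption. Knowing the optimal shifts is worth $\Theta(\log(1/\varepsilon))$ refreshes.

**3. Improved rates.** The matching methods improve on DCGD-STAR and Rand-DIANA. They also improve on ADIANA when $n\gg\kappa$ and $\omega\gg\sqrt\kappa$.

## 2 GENERAL FRAMEWORK

### 2.1 Compressors and Functions

**Definition 1 (Unbiased compressor).** A random map $\mathcal Q:\mathbb R^d\to\mathbb R^d$ belongs to $\mathbb U(\omega)$ if $\mathbf E\mathcal Q(v)=v$ and $\mathbf E\|\mathcal Q(v)-v\|^2\le\omega\|v\|^2$ for all $v$. Every call uses independent randomness.

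**Assumption 1.** Each $f_i$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex.

### 2.2 The Meta-Algorithm

We fix the form of the messages and leave everything else to the master.

> **Algorithm 1** (Shifted compression with $R$ refreshes)
>
> **Parameters:** point $x^0$, budgets $T$ and $R$, initial shifts $h_1,\dots,h_n$ known to the master.
>
> In each of $T$ rounds:
> 1. The master broadcasts a point $x$ of its choice.
> 2. It may *refresh* any workers that have been refreshed fewer than $R$ times. Such a worker sends $\nabla f_i(x)$ uncompressed, and the master replaces $h_i$ by any vector.
> 3. Every worker sends $\mathcal Q_i(\nabla f_i(x)-h_i)$.
>
> **Output:** any point $\hat x$.

The master's decisions are arbitrary Borel functions of the history and a random seed. They may depend on $L$, $\mu$, $d$ and the laws of the compressors. DCGD-STAR with fixed shifts has $R=0$. Rand-DIANA is covered once its number of refreshes is capped.

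**Definition 2 (Minimax error).** Call $\varepsilon$ attainable if, for every $d$ and all $\mathcal Q_i\in\mathbb U(\omega)$, some instance of Algorithm 1 satisfies
$$\mathbf E\|\hat x-x^\star\|^2\le\varepsilon\|x^0-x^\star\|^2$$
on all problems obeying Assumption 1. The infimum of attainable $\varepsilon$ is denoted by $\mathcal E(T,R)$ when the initial shifts are zero, and by $\mathcal E^\star(T,R)$ when they are $\nabla f_i(x^\star)$.

We study the range $R\le T/(\omega+2)$. An uncompressed vector has as many coordinates as $\omega+1$ Rand-K messages, so in this range the refreshes do not dominate communication.

## 3 MOVING THE SHIFTS

Both of our methods use the following iteration, started from $y^0=v^0=z=x^0$. Its parameters are $\alpha$ and $\tau$, and $\rho:=1/(1+\alpha/2)$.

$$\begin{aligned}
x^k&=\alpha v^k+\tau z+(1-\alpha-\tau)y^k,\\
g^k&=\frac1n\sum_{i=1}^n\big[h_i+\mathcal Q_i(\nabla f_i(x^k)-h_i)\big],\\
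v^{k+1}&=\rho\Big(v^k+\frac\alpha2x^k-\frac\alpha\mu g^k\Big),\\
y^{k+1}&=x^k+\alpha(v^{k+1}-v^k).
\end{aligned}\tag{1}$$

All proofs are in the Supplementary Material.

### 3.1 Keeping the Optimal Shifts

**Theorem 1 (Accelerated DCGD-STAR).** Let Assumption 1 hold. Take $h_i=\nabla f_i(x^\star)$, $\tau=0$ and $\alpha=\min\{1/(2\sqrt\kappa),\,1/(4\chi)\}$. Then

$$\mathbf E\|v^T-x^\star\|^2\le2\kappa\exp\Big(-\min\Big\{\frac T{5\sqrt\kappa},\frac T{10\chi}\Big\}\Big)\|x^0-x^\star\|^2 .$$

Momentum improves the term $\kappa$ of DCGD-STAR to $\sqrt\kappa$. The term $\chi$, which is also linear in $\kappa$, is unchanged.

### 3.2 Refreshing Periodically

Now split the run into epochs. An epoch starts with one round that broadcasts $z$ and sets $h_i=\nabla f_i(z)$. It then makes $m$ steps of (1), indexed $k=0,\dots,m-1$, and sets

$$z\leftarrow\frac1W\sum_{k=0}^{m-1}\rho^{m-1-k}y^k,\qquad W:=\sum_{k=0}^{m-1}\rho^k .$$

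The points $y$ and $v$ carry over to the next epoch. This method does not use $\nabla f_i(x^\star)$.

**Theorem 2 (Periodic refreshes).** Let Assumption 1 hold. Take $\alpha=\frac12\min\{\kappa^{-1/2},(\chi m)^{-1/2}\}$ and $\tau=2\alpha^2\chi$. After $R$ epochs,

$$\mathbf E\|v-x^\star\|^2\le4\kappa\exp\Big(-R\min\Big\{\frac m{5\sqrt\kappa},\ \log\Big(1+\frac14\sqrt{\frac m\chi}\Big)\Big\}\Big)\|x^0-x^\star\|^2 .$$

For $\omega\ge1$ and $m=\lceil\omega\rceil+1$, accuracy $\varepsilon$ takes

$$\mathcal O\Big(\omega+\Big(\sqrt\kappa+\frac{\omega}{\log(1+\sqrt{n/\kappa})}\Big)\log\frac{4\kappa}\varepsilon\Big)$$

rounds. With Rand-K, the refreshes at most double the number of coordinates sent.

For $n\le\kappa$, this is the rate of ADIANA. For $n\gg\kappa$, the term $\omega\log(1/\varepsilon)$ is divided by $\log(n/\kappa)$. That term appears in the lower bound of He et al. (2023), so occasional exact messages can outperform, in the worst case, every linear-span method that compresses all its messages.

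### 3.3 Lower Bounds

Put $S:=T/\chi$ and define

$$\Phi^\star:=\min\Big\{\frac T{\sqrt\kappa},\ S+\sqrt{RS}\Big\},\qquad
\Phi:=\min\Big\{\frac T{\sqrt\kappa},\ R\log\Big(1+\sqrt{\frac SR}\Big)\Big\}.$$

Our main result is that Theorems 1 and 2 cannot be improved.

**Theorem 3 (Lower bounds).** There is an absolute constant $C$ such that, for $n\ge2$, $\kappa\ge400$ and $0\le R\le T/(\omega+2)$,

$$\mathcal E^\star(T,R)\ge\kappa^{-1}e^{-C\Phi^\star}.$$

If $R\ge1$, then also $\mathcal E(T,R)\ge\kappa^{-1}e^{-C\Phi}$. Both bounds already hold for quadratic $f_i$.

**Corollary 1 (The trade-off).** Under the same conditions,

$$\log\frac1{\mathcal E^\star(T,R)}=\Theta(\Phi^\star)\pm\mathcal O(\log\kappa),\qquad
\log\frac1{\mathcal E(T,R)}=\Theta(\Phi)\pm\mathcal O(\log\kappa).$$

To read this as a round complexity, let $\Lambda:=\log(1/\varepsilon)\ge2\log(4\kappa)$. Starting from the optimal shifts, the number of rounds that is necessary and sufficient is

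$$T\asymp\sqrt\kappa\,\Lambda+\frac{\kappa\omega}{n}\cdot\frac{\Lambda^2}{R+\Lambda}.\tag{2}$$

This has three consequences.

- The first $\Lambda$ refreshes gain at most a constant factor. After that, the compression term is inversely proportional to $R$.
- If $\omega\ge\sqrt n$ and $\kappa\gg n$, matching ADIANA requires $\Omega(\sqrt{\kappa/n}\,\Lambda)$ refreshes, even from the optimal shifts.
- From zero shifts, the last term of (2) becomes $\chi R\,(e^{\Theta(\Lambda/R)}-1)^2$. This agrees with (2) for $R\ge\Lambda$ and is much larger for $R\ll\Lambda$. So the optimal shifts replace about $\Lambda$ refreshes and give no further benefit.

**Idea of the proof.** The hard functions are $f_i(u,w)=\frac12\|u\pm\theta(Gw-b)\|^2$, where $G$ is a Gaussian matrix. Their gradients have the form $(r,\pm\theta G^\top r)$, where $r$ is the residual. The master needs the second block, but the first block sets the level of the compression noise. Choosing $u$ to shrink the first block shrinks the second in proportion. A refresh gets around this, but only for a constant number of vectors $r$.

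**Scope.** Theorem 3 is a worst-case statement over $\mathbb U(\omega)$ and over the dimension. It does not apply to each individual compressor. If $\mathcal Q_i$ is a linear map known to the master, such as Rand-K, the master can compute the message for any other shift by itself.

It also matters that $n\ge2$ and that the individual $f_i$ are only convex, as in Shulgin and Richtárik (2022). If $f_1$ were $\mu$-strongly convex, one could minimize $f_1-\langle\nabla f_1(x^\star),\cdot\rangle$ in $\tilde{\mathcal O}((1+\omega)\sqrt\kappa)$ rounds by the single-node method of Li et al. (2020).

## References

- Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.
- Z. D. Bai and Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.*, 1993.
- M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
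- M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
- M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- R. Hannah, Y. Liu, D. O'Connor and W. Yin. Breaking the span assumption yields fast finite-sum minimization. arXiv:1805.07786, 2018.
- Y. He, X. Huang and K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? arXiv:2305.16297, 2023.
- Z. Li, D. Kovalev, X. Qian and P. Richtárik. Acceleration for compressed gradient descent in distributed and federated optimization. arXiv:2002.11364, 2020.
- M. Mahdavi, L. Zhang and R. Jin. Mixed optimization for smooth functions. *NeurIPS*, 2013.
- V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mat. Sb.*, 1967.
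- K. Mishchenko, E. Gorbunov, M. Takáč and P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.
- X. Qian, Z. Qu and P. Richtárik. L-SVRG and L-Katyusha with arbitrary sampling. *JMLR*, 2021.
- E. Shulgin and P. Richtárik. Shifted compression framework: Generalizations and improvements. *UAI*, 2022. arXiv:2206.10452.
- M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- B. Woodworth and N. Srebro. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. arXiv:2106.02720, 2021.

# Supplementary Material

## A BASIC FACTS

**Bregman divergence.** Let $D_f(z,x):=f(z)-f(x)-\langle\nabla f(x),z-x\rangle$. Assumption 1 gives

$$D_f(z,x)\ge\frac\mu2\|z-x\|^2,\qquad\|\nabla f_i(x)-\nabla f_i(z)\|^2\le2LD_{f_i}(z,x).$$

If $h_i=\nabla f_i(\bar z)$ for all $i$, then by independence the estimator in (1) satisfies

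$$\mathbf E\|g-\nabla f(x)\|^2\le\frac\omega{n^2}\sum_i\|\nabla f_i(x)-h_i\|^2\le2\mu\chi D_f(\bar z,x).\tag{3}$$

**Gaussian vectors.** If $\zeta\sim\mathcal N(0,I_\ell)$ and $\ell\ge3$, then $\mathbf E\|\zeta\|^{-2}=1/(\ell-2)$.

**Gaussian matrices.** Let $G\in\mathbb R^{M\times D}$ have independent $\mathcal N(0,1/M)$ entries, where $M=\lceil(1+\delta)D\rceil$ and $\delta\in[0,1]$. As $D\to\infty$, its extreme singular values converge in probability to $1\pm(1+\delta)^{-1/2}$ (Bai and Yin, 1993). Hence, with probability tending to one,

$$\frac{\delta^2}{16}I\preceq G^\top G\preceq5I.\tag{4}$$

For $M=D$ and $\lambda>0$, the law of Marchenko and Pastur (1967) gives

$$\frac\lambda D\,\mathbf E\operatorname{tr}(G^\top G+\lambda I)^{-1}\longrightarrow\sigma_\lambda:=\frac{\sqrt{\lambda^2+4\lambda}-\lambda}2.\tag{5}$$

We also set $\sigma_0:=0$.

## B PROOFS

### B.1 One Step of the Iteration

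Write $F:=f-f(x^\star)$ and $H(v):=\frac\mu{2\rho}\|v-x^\star\|^2$. We drop the index $k$ and mark the next iterate by $+$.

**Lemma 1.** Let $\alpha\le1/(2\sqrt\kappa)$, $\tau\ge0$, $\alpha+\tau\le1$ and $h_i=\nabla f_i(\bar z)$. Conditionally on the past,

$$\begin{aligned}\mathbf E[F(y^+)+H(v^+)]\le{}&(1-\alpha-\tau)F(y)+\tau F(z)+\rho H(v)\\&-\frac\alpha2D_f(x^\star,x)-\tau D_f(z,x)+2\alpha^2\chi D_f(\bar z,x).\end{aligned}$$

*Proof.* The point $v^+$ minimizes the $(\mu/\rho)$-strongly convex function $\alpha\langle g,\cdot\rangle+\frac\mu2\|\cdot-v\|^2+\frac{\alpha\mu}4\|\cdot-x\|^2$. Comparing its values at $v^+$ and $x^\star$ gives

$$\alpha\langle g,v^+-x^\star\rangle+H(v^+)\le\rho H(v)+\frac\alpha2D_f(x^\star,x)-\frac\mu2\|v^+-v\|^2 .$$

Let $\xi=g-\nabla f(x)$. By smoothness, $L\alpha^2/2\le\mu/4$ and Young's inequality,

$$\begin{aligned}f(y^+)&\le f(x)+\alpha\langle g-\xi,v^+-v\rangle+\frac\mu4\|v^+-v\|^2\\&\le f(x)+\alpha\langle g,v^+-v\rangle+\frac{\alpha^2}\mu\|\xi\|^2+\frac\mu2\|v^+-v\|^2 .\end{aligned}$$

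Add the two bounds, take expectations and use (3):

$$\mathbf E[F(y^+)+H(v^+)]\le F(x)+\alpha\langle\nabla f(x),x^\star-v\rangle+\rho H(v)+\frac\alpha2D_f(x^\star,x)+2\alpha^2\chi D_f(\bar z,x).$$

Finally, $\alpha(x^\star-v)=\alpha(x^\star-x)+\tau(z-x)+(1-\alpha-\tau)(y-x)$. So the first two terms on the right sum to at most

$$-\alpha D_f(x^\star,x)+\tau\big(F(z)-D_f(z,x)\big)+(1-\alpha-\tau)F(y).\qquad\square$$

Below we use $\rho\ge1-\alpha/2$, and $\rho\le e^{-2\alpha/5}$ for $\alpha\le1/2$.

### B.2 Proof of Theorem 1

Apply Lemma 1 with $\bar z=x^\star$. Since $2\alpha^2\chi\le\alpha/2$, the Bregman terms have a nonpositive sum. Thus $U^k:=\mathbf E[F(y^k)+H(v^k)]$ satisfies $U^{k+1}\le\rho U^k$. Using $F(x^0)\le\frac L2\|x^0-x^\star\|^2$, we get

$$\mathbf E\|v^T-x^\star\|^2\le(\kappa+1)\rho^T\|x^0-x^\star\|^2.\qquad\square$$

### B.3 Proof of Theorem 2

We have $\tau\le1/(2m)$, so Lemma 1 applies with $\bar z=z$. Its last two terms cancel, leaving

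$$U^{k+1}\le\rho U^k-(\tau+\alpha/2)\mathbf EF(y^k)+\tau\mathbf EF(z).$$

Sum over an epoch with weights $\rho^{m-1-k}$. By convexity of $F$, the next reference point $z^+$ satisfies

$$U^m+(\tau+\alpha/2)W\,\mathbf EF(z^+)\le\rho^mU^0+\tau W\,\mathbf EF(z).$$

Hence $V:=U+(\tau+\alpha/2)W\,\mathbf EF(z)$ contracts in each epoch by the factor $\max\{\rho^m,\ \tau/(\tau+\alpha/2)\}$. We bound both entries.

- The second equals $(1+1/(4\alpha\chi))^{-1}\le(1+\frac12\sqrt{m/\chi})^{-1}$.
- If $\alpha=1/(2\sqrt\kappa)$, then $\rho^m\le e^{-m/(5\sqrt\kappa)}$. Otherwise $\rho^m\le(1+\alpha m/2)^{-1}=(1+\frac14\sqrt{m/\chi})^{-1}$.

Since $W\le\min\{m,1+2/\alpha\}$, we have $(\tau+\alpha/2)W\le7/4$. So initially $\frac{2\rho}\mu V\le(\frac{11}4\kappa+1)\|x^0-x^\star\|^2$. The claim follows from $\mathbf E\|v-x^\star\|^2\le\frac{2\rho}\mu V$. $\square$

### B.4 Regression with Noisy Transposed Products

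Let $G$ be as in Section A. Independently draw $w^\natural\sim\mathcal N(0,I_D/D)$ and $\nu\sim\mathcal N(0,I_M/M)$. For $\lambda\ge0$, put

$$b=Gw^\natural+\sqrt\lambda\,\nu .$$

Fix precisions $s_1,\dots,s_N\in(0,\infty]$. A player sees $b$ and makes $N$ moves. In move $j$, it first chooses $w_j$ and receives the forward product $Gw_j$. It then chooses $r_j$ and receives the noisy transposed product

$$a_j=G^\top r_j+\frac{\|r_j\|}{\sqrt{s_jM}}\,\zeta_j,$$

where the $\zeta_j\sim\mathcal N(0,I_D)$ are independent. A move with $s_j=\infty$ is called *exact*.

Put $\beta_j:=s_j/(1+s_j)$, which is $1$ for an exact move, and define

$$\Psi(\pi):=1+\frac MD\cdot\frac\pi{1+\lambda\pi},\qquad\pi_0:=1,\qquad\pi_j:=(1-\beta_j)\pi_{j-1}+\beta_j\Psi(\pi_{j-1}).\tag{6}$$

**Lemma 2.** Let $D\ge2N+4$ and $\Gamma:=D/(D-2N-3)$. Every randomized player with a bounded output $\hat w$ satisfies

$$\mathbf E\|\hat w-w^\natural\|^2\ge\frac{1}{\Gamma^{2N+1}\pi_N}.$$

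*Proof.* By fixing the seed, we may assume that the player is deterministic. Until Step 5, let $\lambda>0$.

After each answer $a_j$, we also reveal $Ga_j$. Between two queries, let $\mathcal F$ be the information revealed so far. Let $E$ be the span of the vectors $w_j$ and $a_j$ so far, and let $P$ be the orthogonal projector onto $E$. Then $GP$ is known, and $\ell:=\dim E^\perp\ge D-2N$. Write

$$w^\natural=Pw^\natural+\sqrt\sigma\,e,\qquad e\in E^\perp,\quad\|e\|=1.$$

We will bound $\mathbf E[1/\sigma]$.

*Step 1: a reference law.* Let $\mathbf P_0$ be the law under which $b$ is standard Gaussian and independent of everything else. Under $\mathbf P_0$, given $\mathcal F$, the vector $w^\natural$ has its prior law and is independent of $G$.

We claim that, for any orthonormal basis $(e_l)$ of $E^\perp$, the vectors $Ge_l$ are conditionally independent $\mathcal N(0,\Sigma/M)$. Here $\Sigma$ is an $\mathcal F$-measurable matrix with $0\preceq\Sigma\preceq I$.

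Initially $\Sigma=I$. A forward query reveals at most one column in a suitable basis, which preserves the claim. For a transposed query $r$ with precision $s$ and answer $a$, put

$$c^2:=r^\top\Sigma r+\|r\|^2/s.$$

If $c=0$, then $a\in E$ and nothing changes. Otherwise, given $a$, the columns are independent Gaussians with means $\Sigma r\langle a,e_l\rangle/c^2$ and common covariance $(\Sigma-\Sigma rr^\top\Sigma/c^2)/M$. Rotate the basis so that $e_1$ is parallel to $(I-P)a$. Only the first column then has a nonzero mean, and revealing $Ga$ removes it. This proves the claim.

*Step 2: the posterior.* Relative to $\mathbf P_0$, the true law has density $\exp(-M\|b-Gw^\natural\|^2/(2\lambda))$ times a function of $b$. Put

$$\tilde b:=b-GPw^\natural,\qquad A:=\sigma\Sigma+\lambda I,\qquad K:=\tilde b^\top A^{-1}\Sigma A^{-1}\tilde b.$$

Bayes' formula and Step 1 give two facts under the true law.

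(i) Given $\mathcal F$ and $Pw^\natural$, the direction $e$ is uniform on the unit sphere of $E^\perp$ and independent of $\sigma$. The density of $\sigma$ is proportional to

$$\sigma^{\ell/2-1}\exp(-D\sigma/2)\,(\det A)^{-1/2}\exp\Big(-\frac M2\tilde b^\top A^{-1}\tilde b\Big).$$

(ii) Given $\mathcal F$ and $w^\natural$, the vector $Ge$ is Gaussian with mean $\sqrt\sigma\,\Sigma A^{-1}\tilde b$ and covariance at most $\Sigma/M$. The $\ell-1$ columns of $G$ on $E^\perp\cap e^\perp$ are independent $\mathcal N(0,\Sigma/M)$, and are independent of $Ge$.

The density in (i) vanishes at $0$ and $\infty$ and has an integrable derivative. Its logarithmic derivative therefore has mean zero:

$$\mathbf E\Big[\frac{\ell-2}\sigma-D-\operatorname{tr}(\Sigma A^{-1})+MK\ \Big|\ \mathcal F\Big]=0.$$

Since $\Sigma\preceq I$, we have $\operatorname{tr}(\Sigma A^{-1})\le M/(\sigma+\lambda)$. Thus

$$\mathbf E[MK\mid\mathcal F]\le\mathbf E\Big[D\,\Psi(1/\sigma)-\frac{\ell-2}\sigma\ \Big|\ \mathcal F\Big].\tag{7}$$

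*Step 3: the effect of one query.* Let $\sigma^+$ be the value of $\sigma$ after the query. A forward query adds at most one $\mathcal F$-measurable direction to $E$. By (i), it multiplies $\mathbf E[1/\sigma\mid\mathcal F]$ by at most $1+1/(\ell-3)\le\Gamma$.

For a transposed query with $c>0$, write $(I-P)a=te+\eta$ with $\eta\perp e$. Then

$$\frac1{\sigma^+}=\frac1\sigma\Big(1+\frac{t^2}{\|\eta\|^2}\Big).$$

Condition on $\mathcal F$ and $w^\natural$. By (ii), $t$ and $\eta$ are independent, and $\eta$ has $\ell-1$ independent $\mathcal N(0,c^2/M)$ coordinates. Since $r^\top\Sigma r\le\|r\|^2$, we have $r^\top\Sigma r\le\beta c^2$, where $\beta=s/(1+s)$. By Cauchy–Schwarz,

$$\mathbf E[t^2\mid\mathcal F,w^\natural]\le\sigma(r^\top\Sigma A^{-1}\tilde b)^2+\frac{c^2}M\le c^2\Big(\beta\sigma K+\frac1M\Big).$$

It follows that

$$\mathbf E\Big[\frac1{\sigma^+}\ \Big|\ \mathcal F,w^\natural\Big]\le\frac{(\ell-2)/\sigma+\beta MK}{\ell-3}.$$

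This also holds when $c=0$, since then $\sigma^+=\sigma$. Combining it with (7),

$$\mathbf E[1/\sigma^+\mid\mathcal F]\le\Gamma\,\mathbf E\big[(1-\beta)/\sigma+\beta\Psi(1/\sigma)\mid\mathcal F\big].$$

*Step 4: induction.* Initially $\mathbf E[1/\sigma]=D/(D-2)\le\Gamma$. The function $\Psi$ is increasing and concave, and $\Psi(\gamma\pi)\le\gamma\Psi(\pi)$ for $\gamma\ge1$. By Jensen's inequality, $\mathbf E[1/\sigma]\le\Gamma^{2j+1}\pi_j$ after move $j$.

At the end, $(I-P)w^\natural$ has conditional mean zero by (i). Hence

$$\mathbf E\|\hat w-w^\natural\|^2\ge\mathbf E\sigma\ge1/\mathbf E[1/\sigma],$$

which proves the lemma for $\lambda>0$.

*Step 5: the case $\lambda=0$.* Each of the player's $2N+1$ decisions is a Borel function of finitely many real numbers. Fix $\gamma>0$. By the theorems of Lusin and Tietze, each decision agrees with a continuous function outside a set of probability $\gamma$, under the law of its argument at $\lambda=0$. The continuous output can be kept within the original bound.

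At $\lambda=0$, the continuous player and the original one have the same run with probability at least $1-(2N+1)\gamma$. The continuous player's output is a bounded continuous function of $(G,b,\zeta_1,\dots,\zeta_N)$. Apply the lemma to this player with $\lambda>0$, and let $\lambda\downarrow0$ by dominated convergence. Then let $\gamma\downarrow0$. $\square$

Next we estimate the recursion (6), with $M/D$ replaced by its limit $1+\delta$. Put $B:=\sum_j\beta_j$.

**Lemma 3.**

(a) If $\lambda=0$ and $\delta\in(0,1]$, then $1/\pi_N\ge\frac\delta2e^{-\delta B}$.

(b) If $\lambda\ge2$ and $\delta=0$, then $1/\pi_N-\sigma_\lambda\ge(2\lambda)^{-2B}/(8\lambda)$.

*Proof.* (a) We have $\pi_j+1/\delta=(1+\delta\beta_j)(\pi_{j-1}+1/\delta)$ and $\pi_0+1/\delta\le2/\delta$.

(b) The positive fixed point $\pi_*$ of $\Psi$ satisfies $\pi_*-1=1/(\lambda\pi_*)$. Thus $\pi_*=1/\sigma_\lambda$ and $\pi_*\le1+1/\lambda\le2$. Also

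$$\Psi'(\pi_*)=(1+\lambda\pi_*)^{-2}\ge(2\lambda)^{-2}.$$

By concavity and the weighted AM–GM inequality, inductively,

$$\pi_*-\pi_j\ge\big(1-\beta_j+\beta_j\Psi'(\pi_*)\big)(\pi_*-\pi_{j-1})\ge(2\lambda)^{-2\beta_j}(\pi_*-\pi_{j-1})>0.$$

Finally, $\pi_*-\pi_0\ge1/(2\lambda)$ and $1/\pi_N-1/\pi_*\ge(\pi_*-\pi_N)/4$. $\square$

### B.5 Proof of Theorem 3

The compressors below are positively homogeneous. We may therefore rescale and translate so that $L=3$, $\mu=3/\kappa$ and $x^0=0$. Let $\varepsilon$ be attainable.

**The instance.** We will choose an integer $1\le q\le n/2$, numbers $\theta\in(0,1/2]$ and $\mu_0\in\{0,\mu\}$, and the parameters $\delta,\lambda$ of Section B.4. None of them will depend on $D$.

Form $J=\lfloor n/(2q)\rfloor$ groups of $2q$ workers. Group $g$ receives an independent copy $(G_g,b_g)$ of the data in Section B.4. Half of each group has sign $\epsilon_i=1$, and the other half has $\epsilon_i=-1$. Write $x=(u,w_1,\dots,w_J)\in\mathbb R^M\times(\mathbb R^D)^J$. For worker $i$ in group $g$, set

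$$r_i(x):=u+\epsilon_i\theta(G_gw_g-b_g),\qquad f_i(x):=\frac12\|r_i(x)\|^2+\frac{\mu_0}2\sum_{g'}\|w_{g'}\|^2.$$

Leftover workers use $r_i(x)=u$. The cross terms cancel in the average, so

$$f(x)=\frac12\|u\|^2+\sum_g\Big[\frac{q\theta^2}n\|G_gw_g-b_g\|^2+\frac{\mu_0}2\|w_g\|^2\Big].\tag{8}$$

Each $f_i$ is convex. When (4) holds for all groups, its smoothness constant is at most $1+5\theta^2+\mu\le3$.

On input $v$, the compressor of a worker in group $g$ adds

$$\sqrt{\omega/M}\,\|v_u\|\,\zeta,\qquad\zeta\sim\mathcal N(0,I_D),$$

to the block $w_g$, where $v_u$ is the $u$-block of $v$. It belongs to $\mathbb U(\omega)$ because $D\le M$, and it does not depend on the data. Leftover workers use the identity.

**Simulation.** Fix a group and drop its index. The player of Section B.4 can simulate Algorithm 1 with zero initial shifts. It samples the data of the other groups itself. For each worker $i$ in the fixed group, it maintains $G^\top h_{i,u}$, which is initially zero.

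- A refresh costs two exact moves. The first gives $r_i(x)$ and $G^\top r_i(x)$, and hence $\nabla f_i(x)$. The second gives $G^\top h_{i,u}$ for the new shift.
- A compressed message costs one move of precision $s=\theta^2/\omega$. The forward product gives $r=r_i(x)-h_{i,u}$, which is the $u$-block of the message. The only remaining unknown part is $\epsilon_i\theta G^\top r+\sqrt{\omega/M}\|r\|\zeta$. This has the law of $\epsilon_i\theta$ times the answer to the query $r$.

There are at most $N_0=4qR$ exact moves and $N_1=2qT$ noisy moves. Their order is adaptive, whereas Lemma 2 needs a fixed order.

If $N_0>0$, use $2N_0$ periods, each consisting of $\lceil N_1/N_0\rceil$ noisy moves followed by one exact move. The player skips a move of the wrong type by submitting zeros. Until the simulation ends, each period uses all of its noisy moves or its exact move, so $2N_0$ periods suffice. This schedule has $2N_0$ exact moves and at most $2N_1+2N_0$ noisy ones. Since $\beta_j\le\min\{1,s_j\}$,

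$$B\le4N_0+2N_1s=16qR+4qT\theta^2/\omega.\tag{9}$$

The same bound holds when $N_0=0$.

**From optimization to estimation.** We will use two settings: $\lambda=0$, or $\lambda\ge6$ with $M=D$. In both, we will check that $f$ is $\mu$-strongly convex under (4) and that its minimizer has $u=0$ and blocks

$$w_g^\star=\mathbf E[w_g^\natural\mid G_g,b_g].$$

For $\lambda=0$, this conditional mean is $w^\natural_g$. In the second setting it is $(G^\top G+\lambda I)^{-1}G^\top b$, and the posterior covariance is $\frac\lambda D(G^\top G+\lambda I)^{-1}$. By (5), $\mathbf E\|w_g^\star-w_g^\natural\|^2\to\sigma_\lambda$ in both settings.

With probability tending to one, all groups satisfy (4) and $\|w_g^\star\|\le2$. In the second setting, the norm bound follows from $\|w_g^\star\|\le\|b_g\|/(2\sqrt\lambda)$ and $\|b_g\|^2\to1+\lambda$. On this event, Assumption 1 holds and $\|x^\star\|^2\le4J$.

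Let $\bar w_g$ be the projection of the output block $\hat w_g$ onto the ball of radius $2$. Jensen's inequality gives $\mathbf E\|w_g^\star\|^4\le\mathbf E\|w_g^\natural\|^4\le3$, so the complementary event contributes $o(1)$ to the error of $\bar w_g$. Therefore

$$\frac1J\sum_g\mathbf E\|\bar w_g-w_g^\star\|^2\le4\varepsilon+o(1).$$

Given $(G_g,b_g)$, the output is independent of $w_g^\natural$. Hence

$$\mathbf E\|\bar w_g-w_g^\star\|^2=\mathbf E\|\bar w_g-w_g^\natural\|^2-\mathbf E\|w_g^\star-w_g^\natural\|^2.$$

Apply Lemma 2 to each group and let $D\to\infty$. The schedule does not depend on $D$, so $\Gamma^{2N+1}\to1$ and

$$4\varepsilon\ge1/\pi_N-\sigma_\lambda.\tag{10}$$

**Case 1: the term $S+\sqrt{RS}$.** Take $\lambda=\mu_0=0$ and

$$\delta=\min\{1,10\sqrt{S/R}\},\qquad q=\Big\lceil\frac{96n}{\kappa\delta^2}\Big\rceil,\qquad\theta^2=\frac{24n}{q\kappa\delta^2}\le\frac14,$$

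with $\delta=1$ if $R=0$.

The bound $R\le T/\omega$ gives $nR/\kappa\le S$, and so $\delta\ge\kappa^{-1/2}$. If $\delta<1$, then $\delta^2\ge100n/\kappa$ and $q=1$. If $\delta=1$, then $q\le\lceil n/4\rceil$. In both cases $q\le n/2$.

By (4) and (8), $f$ is strongly convex with constant $q\theta^2\delta^2/(8n)=\mu$. Its minimizer is $(0,w_1^\natural,\dots,w_J^\natural)$, where every local gradient vanishes. **The zero shifts are therefore the optimal shifts**, and this case applies to both $\mathcal E$ and $\mathcal E^\star$.

From (9) and $nR/\kappa\le S$,

$$\delta B\le16\delta R+\frac{16\cdot96\,nR}{\kappa\delta}+\frac{96S}\delta\le16\delta R+\frac{1632\,S}\delta\le1632\,(S+\sqrt{RS}).$$

The last step uses $\delta R\le10\sqrt{RS}$ and $S/\delta\le S+\sqrt{RS}/10$. Now (10) and Lemma 3(a) give

$$\varepsilon\ge\frac\delta8e^{-\delta B}\ge\kappa^{-1}\exp\big(-1632(S+\sqrt{RS})\big).\tag{11}$$

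**Case 2: zero initial shifts and $S\ge R\ge1$.** Take

$$\delta=0,\qquad q=1,\qquad\mu_0=\mu,\qquad\theta^2=\frac{R\omega}{4T}\le\frac14,\qquad\lambda=\frac{n\mu}{2\theta^2}=\frac{6S}R\ge6.$$

Then $f$ is $\mu$-strongly convex. By (8), $w_g^\star$ minimizes $\|G_gw-b_g\|^2+\lambda\|w\|^2$, so it is the posterior mean. By (9), $B\le17R$. Now (10) and Lemma 3(b) give

$$\log\frac1\varepsilon\le34R\log(2\lambda)+\log(32\lambda)=\mathcal O\Big(R\log\big(1+\sqrt{S/R}\big)\Big).\tag{12}$$

**Case 3: the term $T/\sqrt\kappa$.** Here a simpler instance suffices. Let $\lambda=0$ and $\delta=9/\sqrt\kappa$. Give every worker the same function $\frac3{10}\|Gw-b\|^2$ and the identity compressor. Under (4), Assumption 1 holds and the optimal shifts are zero.

One exact move simulates a whole round, including its refreshes, so $B=T$. The derivation of (10) applies with $J=1$, and Lemma 3(a) gives

$$\varepsilon\ge\kappa^{-1}\exp(-9T/\sqrt\kappa).\tag{13}$$

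**Conclusion.** The bound on $\mathcal E^\star$ follows from (11) and (13). For $\mathcal E$, use (12) and (13) when $S\ge R$. When $S<R$, use (11) and (13) together with

$$S+\sqrt{RS}\le2\sqrt{RS}\le3R\log\big(1+\sqrt{S/R}\big).\tag{14}$$

This proves Theorem 3. $\square$

### B.6 Proof of Corollary 1

Theorem 3 gives one direction. For the other, first let $R\ge1$ and apply Theorem 2 with $m=\lfloor T/R\rfloor-1$. Since $T/R\ge2$, we have $m\ge T/(3R)$. The inequality $\log(1+ct)\ge c\log(1+t)$, valid for $c\in[0,1]$ and $t\ge0$, then gives

$$\mathcal E(T,R)\le4\kappa e^{-\Phi/15}.$$

This method ignores the initial shifts, so the same bound holds for $\mathcal E^\star$. If $R>S$, then $\Phi\ge\Phi^\star/3$ by (14). If $R\le S$, including $R=0$, then $S\ge(S+\sqrt{RS})/2$, and Theorem 1 gives $\mathcal E^\star\le2\kappa e^{-\Phi^\star/20}$. In all cases,

$$\mathcal E^\star(T,R)\le4\kappa e^{-\Phi^\star/45}.\qquad\square$$
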